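# Prescribed Patterns of Superadditivity in the Classical Capacity with Limited Entanglement Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel with additive classical capacity can become superadditive when a limited amount of entanglement assistance is supplied. We ask at which entanglement rates this can happen, and how many channel uses are needed to see it. We show that every finite pattern occurs, up to a rescaling of the rate. Take finitely many consecutive windows of rates, all of the same width, and label each one either "additive" or with an integer $n\ge2$. For a suitable width, there is a finite-dimensional channel that is exactly additive in the windows of the first kind, and first becomes superadditive at exactly $n$ uses in each window labelled $n$. The channel is a measurement, so its unassisted capacity is additive even in combination with any other channel. The proof shows existence and does not estimate the size of the gaps.

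---

The rate at which a quantum channel carries classical information depends on how much entanglement the sender and receiver share. Without entanglement, the capacity is the regularized Holevo information, and Hastings showed that the regularization is necessary [1]. With unlimited entanglement, a single channel use determines the capacity [2]. Shor described the trade-off curve that joins these two ends [3].

Zhu, Zhuang and Shor found a channel whose curve is additive at both ends and superadditive somewhere in between [4]. They did not determine the set of rates at which it is superadditive, or the number of uses at which the effect begins, which they expected to be two. They also raised the general question of whether additivity on part of a capacity region can imply additivity on all of it. With Hsieh, they later treated trade-offs involving quantum communication [5]. The superadditivity of the entanglement-assisted classical trade-off in these works is inherited from Hastings' example.

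More is now known without assistance. Two-use Holevo gaps can be arbitrarily large [6]. A channel's classical capacity need not be attained at any finite block length, although that construction leaves the block length of the first gain unchanged [7]. For quantum and private communication, arbitrarily long blocks can be necessary [8, 9]. These results do not locate superadditivity along the trade-off curve.

Here we show that its location and the number of uses it requires can be prescribed together, for finitely many windows and up to the scale of the rate axis. Our examples are measurement channels, $\rho\mapsto\sum_y\operatorname{tr}(M_y\rho)|y\rangle\langle y|$. Such channels have additive Holevo information with every partner [10], so there is no unassisted violation to inherit.

We first recall the definitions. All channels are finite-dimensional. The one-shot capacity of $\Phi$ with $P$ ebits of assistance is [3]

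$$
\mathcal C^{(1)}_P(\Phi)=\max_{\sum_i p_iS(\rho_i)\le P}\Big\{S\Big(\sum_ip_i\Phi(\rho_i)\Big)+\sum_ip_i\big[S(\rho_i)-S(\Phi\otimes\mathcal I(\phi_i))\big]\Big\},
$$

where $\phi_i$ purifies $\rho_i$. The $k$-shot capacity is $\mathcal C^{(k)}_P(\Phi)=\mathcal C^{(1)}_{kP}(\Phi^{\otimes k})/k$, and the capacity is $\mathcal C_P=\sup_k\mathcal C_P^{(k)}$. Each curve is concave and nondecreasing in $P$. Product ensembles give

$$
(k+l)\,\mathcal C^{(k+l)}_P\ge k\,\mathcal C^{(k)}_P+l\,\mathcal C^{(l)}_P. \tag{1}
$$

Define the *onset* at rate $P$ by

$$
\nu_\Phi(P)=\min\{k:\mathcal C^{(k)}_P(\Phi)>\mathcal C^{(1)}_P(\Phi)\},
$$

with $\nu_\Phi(P)=\infty$ if there is no such $k$. By Eq. (1), $\mathcal C^{(k)}_P>\mathcal C^{(1)}_P$ holds exactly when $k\ge\nu_\Phi(P)$. In particular, $\nu_\Phi(P)=\infty$ means $\mathcal C_P=\mathcal C_P^{(1)}$.

A *pattern* with $r$ windows is a function $\nu:[0,\infty)\to\{2,3,\dots,\infty\}$ with the following properties.

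- (0.1) It is constant on each interval $(j-1,j)$, $j=1,\dots,r$, and equals $\infty$ at $0$ and on $[r,\infty)$.
- (0.2) At each integer $0<j<r$, its value is at least its value on each of the two adjacent intervals.

**Theorem 1 (Main Theorem).** *For every pattern $\nu$ and every sufficiently large even integer $L$, there is a measurement channel $\mathcal N$ such that*

$$
\nu_{\mathcal N}(P)=\nu(P/L)\qquad\text{for all }P\ge0 .
$$

*Its one-shot curve is strictly increasing on $[0,rL]$ and constant thereafter.*

For example, a channel can be additive everywhere except in one window that occupies an arbitrarily small fraction of its curve. It can switch between additivity and superadditivity any finite number of times. It can also be additive at all rates for up to $n-1$ uses and superadditive at $n$ uses, for any $n\ge2$.

The conditions on a pattern are necessary in the following sense.

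**Proposition 2.** *Let $\Phi$ be any channel with additive classical capacity, and let $m\ge2$. Replace all values of $\nu_\Phi$ above $m$ by $\infty$. After an increasing reparametrization of the rate axis, the resulting function is a pattern.*

Thus, up to reparametrization and for block lengths up to any fixed bound, measurement channels show every behavior that is possible for a channel with additive classical capacity.

As in Ref. [4], our channel lets the sender switch among several branches. Additive branches make the one-shot curve a polygon. Other branches contain copies of a *seed* measurement $W$. They rise above a chosen edge or vertex of the polygon only when the block contains enough copies of $W$.

It is convenient to attach to each measurement $M$ a real number $c(M)$, its *offset*. Offsets add under tensor products, and $M+a$ denotes $M$ with its offset raised by $a$. Let $M$ act on $A$ with outcome $Y$. Each state $\rho_{AR}$ gives a *point*

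$$
(s,g)=\big(S(R),\;c(M)-S(Y|R)\big)
$$

of $M$. Product states show that points add under tensor products. For $\lambda\ge0$ put

$$
G_\lambda(M)=\max_{(s,g)}\,(g-\lambda s).
$$

Both entropies are concave, so pure states suffice. Hence the maximum exists and is continuous in $\lambda$. We read $M^{\otimes0}$ as the trivial measurement with offset $0$, for which $G_\lambda=0$.

Given an integer $n$, we require of the seed $W$ that, for some $\lambda_*\in(0,\frac12]$ and some integer $t_*>n$:

- (1.1) $G_{\lambda_*}(W^{\otimes t})<0$ for $1\le t<t_*$.
- (1.2) $G_{\lambda_*}(W^{\otimes t_*})>0$.

We next state the rules for combining measurements and use them to deduce the main theorem from these two properties. We then construct $W$ for every $n$. The proofs of Proposition 2 and of all lemmas are in the Supplemental Material.

**Lemma 3.** *Let $\lambda\ge0$ and let $M'$ be any measurement.*

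*(a) $G_\lambda(M)+G_\lambda(M')\le G_\lambda(M\otimes M')\le c(M)+G_\lambda(M')$.*

*(b) Any finite list of measurements $M_i$ has a switch $M=\bigoplus_iM_i$, independent of $\lambda$ and $M'$, such that every point of $M_i\otimes M'$ is a point of $M\otimes M'$, and $G_\lambda(M\otimes M')=\max_iG_\lambda(M_i\otimes M')$.*

*(c) There is a qubit measurement $E$ that has the point $(1,0)$ and satisfies $G_\lambda(E\otimes M')=G_\lambda(M')-\lambda$ whenever $\lambda\le\frac12$.*

*(d) For every $M$ there are a measurement channel $\mathcal N$ and a constant $c_0$ such that the curves $f_k(P)=\mathcal C_P^{(k)}(\mathcal N)-c_0$ satisfy*

$$
f_k(P)\le\lambda P+G_\lambda(M^{\otimes k})/k,\qquad f_k(s/k)\ge g/k
$$

*for all $k,P,\lambda$ and all points $(s,g)$ of $M^{\otimes k}$.*

Parts (b) and (d) are versions of the switch and covariant extension of Refs. [4, 11, 12]. Part (c) lets us move a branch to the right by one ebit without creating new superadditivity at slopes up to $\frac12$.

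**Proof of main theorem—** Let $m\ge2$ bound the finite values of $\nu$, and take a seed with $t_*>m^2$. Property 1.2 implies $c(W)>0$. By continuity, choose $\eta>0$ with $2r\eta\le\lambda_*$ such that property 1.1 holds at every slope in $[\lambda_*-2r\eta,\lambda_*]$. Let $L$ be even, with

$$
\eta L/2\ge t_*\,c(W). \tag{2}
$$

For $x\in\{0,\frac12,1,\dots,r\}$, define the *cell* of $x$ as follows. It is the interval $((x-\frac12)L,(x+\frac12)L)$ if $x$ is not an integer, the single point $xL$ if $x<r$ is an integer, and $[rL,\infty)$ if $x=r$. The cells partition the rate axis.

Put $\mu_x=\lambda_*-2\eta x$ for $x<r$, and $\mu_r=0$. Let $f$ be the concave polygon with $f(0)=0$ and slope $\mu_x$ on each cell that is an interval. The line

$$
\ell_x(P)=f(xL)+\mu_x(P-xL)
$$

agrees with $f$ on the cell of $x$.

Say that $x'$ *touches* $x$ if $x'=x$, or if $x$ is not an integer and $x'=x\pm\frac12$. In that case $\ell_x(x'L)=f(x'L)$, and $\nu(x')\ge\nu(x)$ by properties 0.1 and 0.2. Consecutive values of $\mu_x$ differ by at least $\eta$, so

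$$
\ell_x(x'L)-f(x'L)\ge\eta L/2\qquad\text{if $x'$ does not touch $x$.} \tag{3}
$$

Set $b_x=\lceil t_*/\nu(x)\rceil$, with $b_x=0$ if $\nu(x)=\infty$. For finite $\nu(x)$, the inequality $t_*>(\nu(x)-1)^2$ gives

$$
(\nu(x)-1)\,b_x<t_*\le\nu(x)\,b_x. \tag{4}
$$

Let $M$ be the switch of the branches

$$
M_{x,b}=W^{\otimes b}\otimes E^{\otimes xL}+f(xL),\qquad 0\le b\le b_x,
$$

and let $\mathcal N$ and $f_k$ be given by Lemma 3(d). The branch $M_{x,0}$ has the point $(xL,f(xL))$. Concavity, monotonicity and Eq. (1) then give $f_k\ge f_1\ge f$.

First suppose $k<\nu(x)$. For any choice of $k$ branches, Lemma 3(c) gives

$$
G_{\mu_x}\Big(\bigotimes_{i=1}^kM_{x_i,b_i}\Big)=k\,\ell_x(0)-\sum_i\big[\ell_x(x_iL)-f(x_iL)\big]+G_{\mu_x}\big(W^{\otimes\sum_i b_i}\big).
$$

If $x_i$ does not touch $x$, remove its $b_i\le t_*$ copies of $W$ from the last term. By Lemma 3(a), this lowers that term by at most $t_*c(W)$. By Eqs. (2) and (3), the $i$th bracket is at least as large.

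Each remaining index has $b_i\le b_{x_i}\le b_x$. If $\nu(x)=\infty$, no copies of $W$ remain. Otherwise fewer than $t_*$ remain by Eq. (4), and property 1.1 applies at slope $\mu_x$. In both cases the expression is at most $k\ell_x(0)$.

Lemma 3(b) and (d) now give $f_k\le\ell_x$. Hence $f_k=f$ on the cell of $x$. Since $\nu\ge2$ everywhere, this also shows that $f_1=f$.

Now suppose $k=\nu(x)<\infty$, so that $\frac12\le x\le r-\frac12$. By Eq. (4), we can choose $k$ branches $M_{x,b_i}$ with $\sum_ib_i=t_*$. By property 1.2, $W^{\otimes t_*}$ has a point $(s,g)$ with $g>\lambda_*s$. Therefore

$$
f_k(xL+s/k)>f(xL)+\lambda_*s/k .
$$

All slopes of $f$ are at most $\lambda_*$, so we also have

$$
f_k(xL-L/2)\ge f(xL)-\lambda_*L/2 .
$$

Concavity gives $f_k(xL)>f(xL)$. If the cell is an interval, then $f_k-f$ is concave and nonnegative on its closure and positive at its midpoint. It is therefore positive on the whole cell. The onset equals $\nu(x)$ throughout the cell, as claimed. ∎

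**Construction of $W$—** We obtain the seed from two measurements that do better together than either does on its own in up to $n$ uses. Write

$$
\gamma_n(M)=\max_{1\le k\le n}G_\lambda(M^{\otimes k})/k .
$$

**Lemma 4.** *Suppose that, for some $\lambda\in(0,\frac12]$,*

$$
G_\lambda(M_1\otimes M_2)>\gamma_n(M_1)+\gamma_n(M_2). \tag{5}
$$

*Then there is a measurement $W$ with properties 1.1 and 1.2, where $\lambda_*=\lambda$ and $t_*>n$.*

The idea is to pack many copies of $M_2$ into one branch, which then helps many uses of $M_1$. A block must give up one use to this helper, and the cost of doing so shrinks as the block grows.

To satisfy Eq. (5), we use weak measurements. For the rest of the construction, entropies are in nats, which affects neither $\lambda$ nor Eq. (5).

A *family* is an array of operators $\mathbf A=(A_{ab})_{a,b=1}^D$ with $A_{ab}^\dagger=A_{ba}$. The operators $H_{ab}=\frac{1+i}2A_{ab}+\frac{1-i}2A_{ba}$ are Hermitian. For a weight $w>0$ and small $\varepsilon>0$, let $M(\mathbf A,w)$ have the $2D^2$ POVM elements

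$$
\frac{1\pm\varepsilon\sqrt w\,H_{ab}}{2D^2}
$$

and offset $\ln(2D^2)$. For a state $\rho=\sum_ip_i|e_i\rangle\langle e_i|$ of the measured system together with any other system, define

$$
Q_{\mathbf A}(\rho)=\frac1D\sum_{a,b}\sum_{i,j}\omega(p_i,p_j)\,|\langle e_i|A_{ab}|e_j\rangle|^2,\qquad
\omega(p,p')=pp'\,\frac{\ln p-\ln p'}{p-p'} .
$$

Here the sum is over nonzero eigenvalues, and $\omega(p,p)=p$.

**Lemma 5.** *Fix families $\mathbf A_1,\dots,\mathbf A_k$ with the same $D$, acting on different systems, and weights $w_1,\dots,w_k$. With $\lambda=\varepsilon^2/(2D)$,*

$$
\lim_{\varepsilon\to0}\frac1\lambda\,G_\lambda\Big(\bigotimes_lM(\mathbf A_l,w_l)\Big)=\sup_\rho\Big\{\sum_lw_lQ_{\mathbf A_l}(\rho)-S(\rho)\Big\}.
$$

**Lemma 6.** *Fix $n\ge1$ and $\delta\in(0,1)$. For every sufficiently large $D$, there are families $\mathbf A$ on $\mathcal H_1$ and $\mathbf B$ on $\mathcal H_2$ with the following properties.*

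*(2.1) For $k\le n$ and every state $\rho$ on $\mathcal H_1^{\otimes k}$, with $\mathbf A^{(l)}$ acting on the $l$th factor,*

$$
\sum_{l=1}^kQ_{\mathbf A^{(l)}}(\rho)\le(1+\delta)\,\frac{S(\rho)+k}{\ln D}.
$$

*(2.2) For every state $\rho$ of $\mathcal H_2$ and any other finite system, $Q_{\mathbf B}(\rho)\le10\,(S(\rho)+1)/\ln D$.*

*(2.3) Some state $\rho$ on $\mathcal H_1\otimes\mathcal H_2$ has $S(\rho)=\ln D$, $Q_{\mathbf A}(\rho)\ge1-\delta$ and $Q_{\mathbf B}(\rho)\ge1-\delta$.*

Thus copies of $\mathbf A$ cannot share their entanglement with each other, but $\mathbf B$ can reuse the entanglement spent on $\mathbf A$. The shared state is supported on a random subspace, as in earlier work on the failure of monogamy for entanglement of formation [13, 14]. We analyze it through strong convergence of random matrices, a method brought to additivity problems in Refs. [15, 16].

Take $\delta=1/(40n)$ and

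$$
M_1=M\Big(\mathbf A,\frac{\ln D}{1+\delta}\Big),\qquad M_2=M\Big(\mathbf B,\frac{\ln D}{10n}\Big).
$$

For $k\le n$, properties 2.1 and 2.2 show that the limit in Lemma 5 is at most $k$ for both $M_1^{\otimes k}$ and $M_2^{\otimes k}$. For $M_1\otimes M_2$, property 2.3 shows that it is at least

$$
\Big[(1-\delta)\Big(\frac1{1+\delta}+\frac1{10n}\Big)-1\Big]\ln D\ \ge\ \Big(\frac1{10n}-3\delta\Big)\ln D=\frac{\ln D}{40n}.
$$

Choose $D$ so large that this exceeds $2$, and then choose $\varepsilon$ small. Equation (5) holds, and Lemma 4 supplies $W$.

*Conclusion.—* Additivity at both ends of the trade-off curve says very little about its interior, even for a measurement channel. Up to scale, superadditivity can be confined to any finite collection of windows, and each window can have its own onset.

We have not bounded the dimensions or the gaps, and we have not determined the onset for the particular channel of Ref. [4]. It also remains open whether one finite-dimensional channel can have infinitely many separate windows. By Proposition 2, its onsets would have to be unbounded.

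---

# Supplemental Material

## Proof of Proposition 2

By Carathéodory's theorem, $\mathcal C_P^{(k)}$ is a maximum over ensembles whose size is bounded independently of $P$. The objective and the constraint are built from polynomials, eigenvalues and logarithms. Hence the set

$$
U_k=\{P:\mathcal C_P^{(k)}>\mathcal C_P^{(1)}\}
$$

is first-order definable in the real field with exponentiation. Every such subset of $\mathbb R$ is a finite union of points and intervals [17].

The set $U_k$ omits $0$ by assumption. It omits every $P\ge\log|A|$, where $A$ is the input system, because the entanglement-assisted capacity is additive [2]. It is open because concave functions are continuous on $(0,\infty)$.

List $0$, $\log|A|$ and the boundary points of $U_2,\dots,U_m$ in increasing order, and map them to $0,1,\dots,r$. Then property 0.1 holds, and openness gives property 0.2. ∎

## Proof of Lemma 3

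We use the fact that conditioning on a classical variable cannot increase either $S(Y|R)$ or $S(R)$.

(a) The lower bound follows by adding points. The upper bound follows from $S(YY'|R)\ge S(Y'|R)$, where $Y'$ is the outcome of $M'$.

(b) Let $c=\max_ic(M_i)$. Append to the outcome of $M_i$ an independent random variable of entropy $c-c(M_i)$, and raise its offset to $c$. This changes no point of $M_i\otimes M'$.

Let $M$ have offset $c$ and act on the direct sum of the input spaces. It measures the label $i$, applies $M_i$, and outputs both results. Inputs supported in one summand give the points of $M_i\otimes M'$. For any other input, conditioning on $i$ bounds $g-\lambda s$ by an average of the numbers $G_\lambda(M_i\otimes M')$.

(c) Let $E$ choose $\theta\in\{X,Z\}$ uniformly, measure the qubit $A$ in that basis, and output $\theta$ and the result $Y$. Set $c(E)=1$. A Bell state gives the point $(1,0)$, and hence the lower bound.

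For the upper bound, the uncertainty relation with quantum memory [18] gives

$$
S(Y|\theta RY')\ge\tfrac12\,[1+S(A|RY')].
$$

The left side is nonnegative and $2\lambda\le1$, so it is also at least $\lambda[1+S(A|RY')]$. Moreover,

$$
S(R)+S(A|RY')=S(AR)+S(Y'|AR)-S(Y'|R).
$$

Combining these facts with strong subadditivity,

$$
\begin{aligned}
S(\theta YY'|R)+\lambda S(R)&=1+S(Y'|R)+S(Y|\theta RY')+\lambda S(R)\\
&\ge1+\lambda+(1-\lambda)S(Y'|R)+\lambda S(Y'|AR)+\lambda S(AR)\\
&\ge1+\lambda+S(Y'|AR)+\lambda S(AR).
\end{aligned}
$$

Regard $AR$ as the reference system for $M'$. The last two terms then sum to at least $c(M')-G_\lambda(M')$.

(d) Label the outcomes of $M$ by $\mathbb Z_d$. The channel $\mathcal N$ measures an additional $d$-dimensional input register to obtain $z$, applies $M$ to obtain $y$, and outputs $y+z$. Put $c_0=\log d-c(M)$.

On $k$ uses, the average output has entropy at most $k\log d$. Conditioning on the $k$ shifts shows that every signal state satisfies

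$$
S(\text{output}|R)+\lambda S(R)\ge kc(M)-G_\lambda(M^{\otimes k}).
$$

This proves the upper bound. For the lower bound, decompose the state giving $(s,g)$ into pure states, and use them with independent uniform shifts. The average output is then uniform, and neither average entropy increases. ∎

## Proof of Lemma 4

Let $\gamma_\infty=\sup_n\gamma_n$, which is finite because $G_\lambda(M)\le c(M)$. It suffices to find $W'$ with $\gamma_\infty(W')>\gamma_n(W')$. Indeed, subtract from its offset a number strictly between these two values and different from every $G_\lambda(W'^{\otimes k})/k$. The resulting measurement $W$ has a first $t_*$ with $G_\lambda(W^{\otimes t_*})>0$. This $t_*$ exceeds $n$, and all earlier values are negative.

If $M_1$ or $M_2$ can serve as $W'$, we are done. Otherwise, shift their offsets so that $\gamma_\infty(M_i)=\gamma_n(M_i)=0$ for $i=1,2$. Define

$$
a(s,t)=G_\lambda(M_1^{\otimes s}\otimes M_2^{\otimes t}),\qquad\alpha=\sup_{s\ge1,\;t\ge0}\frac{a(s,t)}s .
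$$

The number $\alpha$ plays the role of a potential capacity [19]. We have $a(s,0)\le0$ and $a(0,t)\le0$. Equation (5) gives $\alpha>0$, and Lemma 3(a) gives $\alpha\le c(M_1)$.

Let $W'=M_1\oplus M_2^{\otimes q}$. By Lemma 3(b),

$$
G_\lambda(W'^{\otimes k})=\max_{0\le j\le k}a\big(j,q(k-j)\big)\le(k-1)\alpha,
$$

since the terms $j=0$ and $j=k$ are nonpositive. Thus $\gamma_n(W')\le(1-1/n)\alpha$ for every $q$.

Fix $s,t$ with $a(s,t)/s>(1-1/n)\alpha$. Choose the first branch $qs$ times and the second branch $t$ times. Since $a(qs,qt)\ge q\,a(s,t)$,

$$
\gamma_\infty(W')\ge\frac{q\,a(s,t)}{qs+t}.
$$

For large $q$, this exceeds $(1-1/n)\alpha$. ∎

## Proof of Lemma 5

The joint POVM has $d=(2D^2)^k$ elements $(1+Z_y)/d$, where $\sum_yZ_y=0$ and

$$
Z_y=\varepsilon\sum_l\pm\sqrt{w_l}\,H^{(l)}_{a_lb_l}+O(\varepsilon^2).
$$

Take a pure state with input marginal $\rho$, and work on the support of $\rho$. Outcome $y$ leaves the reference in the transpose of $(\rho+\Delta_y)/d$, where $\Delta_y=\sqrt\rho Z_y\sqrt\rho$. Hence

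$$
\ln d-S(Y|R)=\frac1d\sum_y\varphi_y(1),\qquad
\varphi_y(u)=\operatorname{tr}\rho_u(\ln\rho_u-\ln\rho),\quad\rho_u=\rho+u\Delta_y .
$$

We have $\varphi_y(0)=0$ and $\varphi_y'(0)=\operatorname{tr}\Delta_y$, and the latter averages to zero over $y$. Also,

$$
\varphi_y''(u)=\int_0^\infty\operatorname{tr}\big[\Delta_y(\rho_u+v)^{-1}\Delta_y(\rho_u+v)^{-1}\big]\,dv .
$$

For fixed $\Delta_y$, this integral is decreasing in $\rho_u$ in the operator order and homogeneous of degree $-1$. Since

$$
(1-\|Z_y\|)\rho\le\rho_u\le(1+\|Z_y\|)\rho\qquad(0\le u\le1),
$$

it equals $(1+O(\varepsilon))\varphi_y''(0)$, uniformly in $\rho$.

In the eigenbasis of $\rho$,

$$
\varphi_y''(0)=\sum_{i,j}\omega(p_i,p_j)\,|\langle e_i|Z_y|e_j\rangle|^2 .
$$

This quadratic form is at most $\|Z_y\|^2$, because $\omega(p,p')\le\sqrt{pp'}\le(p+p')/2$. Averaging over the independent signs removes the cross terms between different $l$. The passage from $A_{ab}$ to $H_{ab}$ is a unitary change of the indices $(a,b)$, so it preserves the sum of squared matrix elements. Therefore

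$$
\ln d-S(Y|R)=\frac{\varepsilon^2}{2D}\sum_lw_lQ_{\mathbf A_l}(\rho)+O(\varepsilon^3),
$$

uniformly in $\rho$. Subtract $\lambda S(\rho)$ and take the supremum. ∎

## Construction of $\mathbf A$ and $\mathbf B$

Put $K=\lceil\ln D\rceil$ and $\kappa=K/D<1$. Let $X_1,\dots,X_D$ be independent $DN\times KN$ matrices whose entries are independent centered complex Gaussians of variance $1/(DN)$. We will take $N$ large after fixing $D$. Define

$$
A_{ab}=X_aX_b^\dagger,\qquad B_{ab}=\kappa^{-1}(X_a^\dagger X_b-\delta_{ab}).
$$

Our families are $\mathbf A=(A_{ab})$ on $\mathcal H_1=\mathbb C^{DN}$ and $\mathbf B=(B_{ab}^{\mathsf T})$ on $\mathcal H_2=\mathbb C^{KN}$.

We use the following form of strong convergence [20, 21]. Take finitely many independent $N\times N$ complex Gaussian matrices with entry variance $1/N$. Almost surely, for every fixed square matrix of $*$-polynomials in them, the operator norm and the normalized trace converge as $N\to\infty$. The limits are obtained by replacing each Gaussian matrix by $l+l'^\dagger$, and the trace by the vacuum expectation. Here all the $l$ and $l'$ are creation operators for distinct orthonormal vectors on a full Fock space $\mathcal F$. They are isometries with mutually orthogonal ranges. We fix a realization for which this convergence holds.

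View $X_a$ as a $D\times K$ array of $N\times N$ blocks. Its limit is

$$
x_a=\Lambda_a+\sqrt\kappa\,\Sigma_a^\dagger,\qquad
\Lambda_a=D^{-1/2}(l_{auv})_{u,v},\qquad
\Sigma_a=K^{-1/2}(l'_{auv})_{v,u},
$$

where $u\le D$ and $v\le K$. These operators satisfy $\Lambda_a^\dagger\Lambda_b=\delta_{ab}$ and $\Sigma_a^\dagger\Sigma_b=\delta_{ab}$. Thus the limit of $B_{ab}$ is the following operator on $\mathbb C^K\otimes\mathcal F$:

$$
\beta_{ab}=F_{ab}+\kappa^{-1/2}(V_{ab}+V_{ba}^\dagger),\qquad
F_{ab}=\Sigma_a\Sigma_b^\dagger,\quad V_{ab}=\Sigma_a\Lambda_b. \tag{S1}
$$

The $F_{ab}$ are matrix units with $\sum_aF_{aa}\le1$. The $V_{ab}$ are isometries with mutually orthogonal ranges.

We have $\|x_a\|\le2$ and $\|\sum_ax_ax_a^\dagger\|\le(1+\sqrt K)^2$. Hence, for large $N$,

$$
\Big\|\sum_aX_aX_a^\dagger\Big\|\le5K,\qquad
\frac1D\sum_{a,b}\|A_{ab}\|^2\le C,\qquad
\frac1D\sum_{a,b}\|B_{ab}\|^2\le C, \tag{S2}
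$$

where $C=100D^3$.

Each $\Sigma_a^\dagger$ annihilates the vacuum, so $\beta_{ab}$ acts on vacuum vectors as $\kappa^{-1/2}V_{ab}$. Writing $\tau$ for the normalized trace on $\mathbb C^{KN}$, we obtain

$$
\tau(B_{ab})\to0,\qquad\tau(B_{ab}^\dagger B_{cd})\to\delta_{ac}\delta_{bd}/\kappa. \tag{S3}
$$

## Lemmas 7 and 8

The first lemma transfers Eq. (S1) to subspaces of bounded dimension, with an arbitrary ancilla.

**Lemma 7.** *Fix $D$, $J$ and $\epsilon>0$. For all sufficiently large $N$, the following holds. Let $e_i$ be at most $J$ orthonormal vectors in $\mathbb C^{KN}\otimes\mathcal K$, where $\mathcal K$ is any finite-dimensional space. Then*

$$
t_{ij}:=\frac1D\sum_{a,b}|\langle e_i|B_{ab}|e_j\rangle|^2\le3u_{ij}+\frac3K(v_{ij}+v_{ji})+\epsilon
$$

*for some matrices $u,v$ with nonnegative entries, such that:*

- *$u$ is positive semidefinite, has row sums at most $1$, and has $u_{ii}\le1/D$;*
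- *$v$ has row sums at most $1$ and column sums at most $D^2$.*

**Proof.** Suppose the statement fails for infinitely many $N$. We may assume that the number $J'$ of vectors is fixed. Let $U_N$ be the isometry whose columns are those vectors. Along a free ultrafilter on these $N$, define

$$
\Psi(p(\beta))=\lim_NU_N^\dagger\big(p(B)\otimes1\big)U_N
$$

for each $*$-polynomial $p$.

Strong convergence gives $\|\Psi(p(\beta))\|\le\|p(\beta)\|$. Thus $\Psi$ is well defined and extends to the unital $C^*$-algebra generated by the $\beta_{ab}$. It is unital and completely positive, since it is a limit of compressions.

By Arveson's extension theorem and Stinespring's theorem, $\Psi=U^\dagger\pi(\cdot)U$ for an isometry $U$ on $\mathbb C^{J'}$ and a unital representation $\pi$ of all bounded operators on $\mathbb C^K\otimes\mathcal F$. Let $f_i$ be the columns of $U$. We suppress $\pi$, which preserves the relations following Eq. (S1), and set

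$$
u_{ij}=\frac1D\sum_{a,b}|\langle f_i|F_{ab}|f_j\rangle|^2,\qquad
v_{ij}=\sum_{a,b}|\langle f_i|V_{ab}|f_j\rangle|^2 .
$$

Since $D\kappa=K$, Eq. (S1) gives $\lim t_{ij}\le3u_{ij}+3(v_{ij}+v_{ji})/K$.

Bessel's inequality bounds the row sums of $u$ by $\sum_a\langle f_i|F_{aa}|f_i\rangle\le1$. It bounds the row sums of $v$ by $\sum_{a,b}\|V_{ab}^\dagger f_i\|^2\le1$, and its column sums by $\sum_{a,b}\|V_{ab}f_j\|^2=D^2$. Finally,

$$
u_{ij}=\frac1D\operatorname{tr}(\sigma_i\sigma_j),\qquad
\sigma_i=\sum_aF_{1a}|f_i\rangle\langle f_i|F_{1a}^\dagger,\qquad\operatorname{tr}\sigma_i\le1.
$$

Thus $u$ is positive semidefinite and $u_{ii}\le1/D$. These matrices satisfy the statement for some of the chosen $N$, a contradiction. ∎

The second lemma is the standard Golden–Thompson argument for entropic uncertainty; compare Ref. [22].

**Lemma 8.** *Let $Z$ be a positive definite matrix, and let $\xi_i$ be orthonormal vectors with $\langle\xi_i,Z\xi_i\rangle\le h$. For a probability vector $p$ with Shannon entropy $H(p)$, the vector $\xi=\sum_i\sqrt{p_i}\,\xi_i$ satisfies*

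$$
\langle\xi,(\ln Z)\xi\rangle\le H(p)+\ln h .
$$

**Proof.** Put $\Pi_s=\sum_ip_i|\xi_i\rangle\langle\xi_i|+s1$ for $s>0$. Then

$$
\langle\xi,(\ln Z+\ln\Pi_s)\xi\rangle\le\ln\operatorname{tr}e^{\ln Z+\ln\Pi_s}\le\ln\operatorname{tr}(Z\Pi_s).
$$

Let $s\to0$. ∎

## Properties of $\mathbf A$ and $\mathbf B$ (proof of Lemma 6)

Given $D$, choose

$$
q=\lceil(\ln D)^2\rceil,\qquad J_0\ \text{ with }\ \ln J_0\ge C^q,\qquad
J\ge D^{2q}J_0\ \text{ with }\ \sqrt{\ln J}\ge2C\ln D .
$$

Put $\epsilon=1/(2J\ln D)$, and take $N$ large enough for Lemma 7 and Eq. (S2).

Write $S=S(\rho)$, and order the eigenvalues of $\rho$ decreasingly. Since $p_j\le1/j$, every integer $J'\ge2$ satisfies

$$
\sum_{j>J'}p_j\le S/\ln J'. \tag{S4}
$$

**Property 2.2.** Since $B_{ab}^{\mathsf T}=\overline{B_{ba}}$, complex conjugation lets us work with $(B_{ab})$. Define $t_{ij}$ as in Lemma 7, using all eigenvectors in the support of $\rho$. We must bound $\sum_{i,j}t_{ij}\,\omega(p_i,p_j)$.

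By Eq. (S2), the symmetric matrix $t$ has row sums at most $C$, so $\|t\|\le C$. Using $\omega(p,p')\le\sqrt{pp'}$ and Eq. (S4), the terms with $\max(i,j)>J$ contribute at most

$$
2C\sqrt{S/\ln J}\le\frac{1+S}{2\ln D}.
$$

For $i,j\le J$, apply Lemma 7. Its error term contributes at most $\epsilon J=1/(2\ln D)$.

Extend $u$ by zeros to all indices. Since $0\le u\le1$ as an operator, $\ln(1+Du)\ge u\ln D$. The diagonal entries of $1+Du$ are at most $2$. Lemma 8 therefore gives

$$
\sum_{i,j}u_{ij}\,\omega(p_i,p_j)\le\sum_{i,j}u_{ij}\sqrt{p_ip_j}\le\frac{S+\ln2}{\ln D}.
$$

The function $\omega(p,p')$ is the reciprocal of the logarithmic mean of $1/p$ and $1/p'$, so it increases in both arguments. Hence

$$
\omega(p_i,p_j)\le\omega(p_i,1)\le p_i\big(1+\ln(1/p_i)\big).
$$

The row sums of $v$ then give $\sum_{i,j}v_{ij}\,\omega(p_i,p_j)\le1+S$. As $K\ge\ln D$, the total is at most

$$
\Big(\frac12+\frac12+3+6\Big)\frac{1+S}{\ln D}=10\,\frac{1+S}{\ln D}.
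$$

**Property 2.1.** We work with the Hilbert–Schmidt inner product. Define

$$
\Theta(Y)=\sum_aX_aYX_a^\dagger,\qquad T=\Theta\Theta^*/D,
$$

and let $T_l$ act as $T$ on the $l$th factor. The $T_l$ are commuting positive semidefinite operators on Hilbert–Schmidt space, with $\|T_l\|\le C$. Since $\omega(p,p')\le\sqrt{pp'}$,

$$
Q_{\mathbf A^{(l)}}(\rho)\le\langle\sqrt\rho,T_l\sqrt\rho\rangle. \tag{S5}
$$

We will bound a logarithm of $T_l$ and a high power of $T_l$, and then combine the two bounds.

Put $z=D/(5K)^2$, which exceeds $1$ for large $D$. Let $\psi$ be a pure state on $\mathcal H_1^{\otimes k}$, and let $I\subseteq\{1,\dots,k\}$. Applying $\Theta^*$ to the factors in $I$ gives a positive operator of trace at most $(5K)^{|I|}$, by Eq. (S2). Its Hilbert–Schmidt norm is at most its trace, so

$$
\Big\langle\psi,\prod_{l\in I}T_l\,\psi\Big\rangle\le z^{-|I|}.
$$

Apply Lemma 8 with $Z=\prod_l(1+zT_l)$, $\xi_i=|e_i\rangle\langle e_i|$ and $h=2^k$. We obtain

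$$
\sum_l\langle\sqrt\rho,\ln(1+zT_l)\sqrt\rho\rangle\le S+k\ln2. \tag{S6}
$$

Next let $Y=\sum_iy_i|e_i\rangle\langle e_i|\ge0$ have rank at most $J$ on $\mathbb C^{KN}$ and any ancilla. Then

$$
\|\Theta(Y)\|_2^2=\sum_{i,j,a,b}y_iy_j\,\big|\delta_{ab}\delta_{ij}+\kappa\langle e_i|B_{ab}|e_j\rangle\big|^2 .
$$

The Schur test gives $\|v\|\le D$ in Lemma 7. The corresponding matrix $t$ therefore has norm at most $3+6D/K+1\le10/\kappa$. By the triangle inequality,

$$
\|\Theta(Y)\|_2\le\sqrt{\zeta D}\,\|Y\|_2,\qquad\zeta=(1+\sqrt{10\kappa})^2 .
$$

Now let $Y'\ge0$ have rank at most $J/D$ on $\mathcal H_1$ and any ancilla. Then $Y=\Theta^*(Y')$ is positive and has rank at most $J$. From $\|Y\|_2^2=\langle Y',\Theta(Y)\rangle$ we get $\|Y\|_2\le\sqrt{\zeta D}\,\|Y'\|_2$, and hence $\|T(Y')\|_2\le\zeta\|Y'\|_2$.

The map $T$ preserves positivity and multiplies rank by at most $D^2$. Iterating,

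$$
\|T_l^q(Y')\|_2\le\zeta^q\|Y'\|_2\qquad\text{for }Y'\ge0\text{ of rank at most }J_0 .
$$

Split $\sqrt\rho$ into the part with the $J_0$ largest eigenvalues and the remainder. Positivity of $T_l^q$ and Eq. (S4) give

$$
\langle\sqrt\rho,T_l^q\sqrt\rho\rangle\le2\zeta^q+2C^qS/\ln J_0\le2\zeta^q(1+S). \tag{S7}
$$

To combine these bounds, note that every $y\ge0$ satisfies

$$
\frac y\zeta\le\frac{\ln(1+zy)}{\ln z}+\frac1q\Big(\frac y\zeta\Big)^q .
$$

For $y\le\zeta$, the first term on the right suffices by concavity. For $y>\zeta$, the first term is at least $1$ and the second is at least $y/\zeta-1$.

Apply this inequality to each $T_l$, and use Eqs. (S5)–(S7). For $k\le n$,

$$
\sum_lQ_{\mathbf A^{(l)}}(\rho)\le\zeta\,(S+k)\Big(\frac1{\ln z}+\frac{2n}{(\ln D)^2}\Big).
$$

As $D\to\infty$, we have $\zeta\to1$ and $\ln z/\ln D\to1$. This proves property 2.1 for all sufficiently large $D$.

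**Property 2.3.** Identify $\mathcal H_1\otimes\mathcal H_2$ with the $DN\times KN$ matrices, with inner product $\langle Y,Y'\rangle=\tau(Y^\dagger Y')$. Then $A_{ab}$ acts by left multiplication, and $B_{ab}^{\mathsf T}$ acts as right multiplication by $B_{ab}$.

By Eq. (S3), $\langle X_a,X_b\rangle\to\delta_{ab}$. For large $N$, the $X_a$ therefore span a $D$-dimensional subspace. Let $\Pi$ be its projector and take $\rho=\Pi/D$. Then $S(\rho)=\ln D$, and

$$
Q_{\mathbf A}(\rho)=\frac1{D^2}\sum_{a,b}\|\Pi A_{ab}\Pi\|_2^2,\qquad
Q_{\mathbf B}(\rho)=\frac1{D^2}\sum_{a,b}\|\Pi B_{ab}^{\mathsf T}\Pi\|_2^2 .
$$

Each norm is at least the modulus of any matrix element between unit vectors in the subspace. Equation (S3) gives

$$
\langle X_a,A_{ab}X_b\rangle=\tau\big[(1+\kappa B_{aa})(1+\kappa B_{bb})\big]\to1+\kappa\delta_{ab},
$$

$$
\langle X_b,X_aB_{ab}\rangle=\tau\big[(\delta_{ab}+\kappa B_{ab}^\dagger)B_{ab}\big]\to1 .
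$$

Hence both $Q_{\mathbf A}(\rho)$ and $Q_{\mathbf B}(\rho)$ are at least $1-\delta$ once $N$ is large enough. ∎
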